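# Exact Budget Balance for Diffusion Auctions on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A redistribution mechanism returns the revenue of a truthful auction to its participants. Existing redistribution mechanisms for diffusion auctions leave some revenue with the sponsor. We ask whether a small loss of efficiency can remove this residual completely, for deterministic single-item mechanisms with unbounded valuations. The answer depends on the network. If there are at least two agents and none is a cut-point, exact budget balance is incompatible with every finite welfare ratio. On trees we obtain a positive answer. For every $\varepsilon>0$, we design a mechanism that is incentive compatible, individually rational and non-deficit on all trees. Nobody who could participate without the winner values the item more than $1+\varepsilon$ times as much as she does. Once every branch of the tree reaches a size of order $1/\varepsilon^3$, the payments sum to exactly zero for all valuations.

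## 1 Introduction

A sponsor who does not seek a profit wants to give an item to someone who values it highly. An auction can find such an agent, but it collects money that the sponsor does not want. By the Green–Laffont theorem, no truthful and efficient mechanism can always return all of it [7]. Redistribution mechanisms therefore return as much as possible [2, 3, 9, 14].

In a diffusion auction, such as the Information Diffusion Mechanism (IDM) [12], the participants must also be willing to invite their neighbours. Zhang, Zhao and Chen [18] introduced redistribution to this setting, and Gu et al. [8] gave a general framework for it. In that framework, the residual tends to zero when every branch of the network holds a vanishing share of the agents. When a fixed number of branches keep growing, the residual is only bounded by a constant. With two branches and IDM as the input, nothing is returned. Gu et al. point out that diffusion auctions are not efficient, so the Green–Laffont theorem does not exclude exact budget balance. They leave the relationship between efficiency and the residual budget open.

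Earlier work does not settle this question. One can balance the budget by ignoring an agent's bid and giving her the revenue, but a welfare guarantee then requires choosing her at random [5, 7]. Other improvements also use lotteries or several units [4, 10, 13]. The known limits on deterministic balanced mechanisms concern two traders [11], or neutral mechanisms with arbitrary preferences over the alternatives [16]. Recent work studies the value of an unbalanced budget in bilateral trade [1], and randomized diffusion auctions that avoid a deficit [19].

We give two results for deterministic mechanisms with unbounded valuations.

**Without cut-points, giving up efficiency hardly helps.** On such a network with $n\ge2$ agents, no truthful mechanism with a finite welfare ratio is budget-balanced. Whatever the ratio, a non-deficit redistribution leaves an $\Omega(2^{-n}/n)$ fraction of the revenue in the worst case. This is within a factor $n^2$ of what full efficiency permits in the traditional setting.

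**On trees with large branches, exact balance costs an arbitrarily small factor.** This is our main result. For every integer $m\ge3$, we construct one mechanism that is truthful, individually rational and non-deficit on all trees. It is exactly balanced whenever every branch has at least $m^3$ agents, whatever the shapes and the number of the branches. Apart from ties, its winner is the winner of IDM after some bids are divided by $m/(m-1)$.

Thus, on trees, the constant residual of [8] can be replaced by zero at a small cost in efficiency. By the first result, no number of directly connected bidders would allow this.

## 2 Preliminaries

We use the model of [8]. A sponsor $s$ with neighbour set $r_s$ has one item. Each agent $i\in N=\{1,\dots,n\}$ has a private type $\theta_i=(v_i,r_i)$, consisting of a valuation $v_i\in[0,\infty)$ and a set of neighbours. She reports a bid $v_i'\ge0$ and a set $r_i'\subseteq r_i$ of invitations. The participants are the agents reachable from $s$ through the invitations.

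Agent $i$ is a *critical ancestor* of $j\ne i$ if every path from $s$ to $j$ passes through $i$. In that case $i$ is a cut-point. This relation defines the *diffusion critical tree*, which is rooted at $s$. Let $T_i$ be the subtree rooted at $i$, including $i$. The subtrees rooted at the children of $s$ are the *branches*, and their roots have depth 1.

A mechanism assigns to each report profile $\theta'$ an allocation $\pi_i(\theta')\in\{0,1\}$, with $\sum_i\pi_i(\theta')\le1$, and payments $x_i(\theta')\in\mathbb R$. Non-participants get nothing, pay nothing and have no influence. Agent $i$'s utility is $u_i=\pi_iv_i-x_i$, and the sponsor keeps $S=\sum_i x_i$.

**Definition 1.** A mechanism is **individually rational** (IR) if an agent who bids her valuation never has negative utility. It is **incentive compatible** (IC) if bidding her valuation and inviting all her neighbours is a dominant strategy.

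**Definition 2.** A mechanism is **non-deficit** (ND) if $S\ge0$ at every profile. It is **budget-balanced** (BB) on a network if $S=0$ for all bids when that network is reported.

Over all networks, no deterministic IC, IR and ND mechanism guarantees a positive fraction of the highest valuation [18, Proposition 4.7]. The obstacle is that an agent can hide her descendants. We therefore compare the winner with everyone she cannot hide.

**Definition 3.** Let $\lambda\ge1$. A mechanism is **$\lambda$-externally efficient** if, whenever some participant bids a positive amount, it chooses a winner $w$ with
$$\lambda v'_w\ge v'_j\quad\text{for every participant } j\notin T_w .$$

IDM is 1-externally efficient. Every $\lambda$-externally efficient mechanism obtains at least $1/\lambda$ of the best welfare available among the sponsor's neighbours. If no agent is a cut-point, the definition says exactly that the welfare ratio is at most $\lambda$.

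We first show that a balanced mechanism needs cut-points. The proof applies the classical alternating-sum test for budget balance [17] to bids drawn from a shifted equal-revenue distribution [6].

**Theorem 1.** *Fix a network with $n\ge2$ participants, none of whom is a cut-point. Let $\mathcal M$ be a deterministic IC mechanism that is $\lambda$-externally efficient on this network, for some finite $\lambda$ and all bids in $[0,\infty)$.*

1. *$\mathcal M$ is not BB on this network.*
2. *Suppose that $\mathcal M$ is ND and has the same allocation as an IC and IR auction with revenue $S^a$. If $\rho\ge0$ and $S\le\rho S^a$ for all bids, then*
$$\rho\ge\frac1{(n-2)2^{n-2}+1}.$$

*Proof.* Fix the invitations. By the threshold characterization of truthful mechanisms [15], agent $i$ wins above a threshold $\tau_i$ and loses below it. She pays $\tau_i\pi_i-R_i$, where $\tau_i$ and $R_i$ depend only on the other bids. The threshold is at most $\lambda$ times the highest other bid, so it is finite. Put $P=\sum_i\tau_i\pi_i$, and note that $P=0$ when all bids are zero.

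For a bid vector $V$ and $B\subseteq N$, let $V^B$ be obtained by setting the bids outside $B$ to zero. Each $R_i$ cancels between $B$ and $B\cup\{i\}$, so
$$\sum_{B\subseteq N}(-1)^{|B|}S(V^B)=\sum_{B\subseteq N}(-1)^{|B|}P(V^B).\tag{1}$$

Draw $Y_1,\dots,Y_n$ independently with $\Pr[Y_i>y]=1/(1+y)$ for $y\ge0$. Fix $\delta\in(0,1)$, and let $V_i$ be $Y_i$ rounded up to a multiple of $\delta$. The support of $V$ is countable, so we need no measurability assumption. For every $\tau\ge0$,
$$1\le(1+\tau)\Pr[V_i>\tau]\le(1+\tau)\Pr[V_i\ge\tau]\le\frac1{1-\delta}.\tag{2}$$

If $B\neq\emptyset$, the winner at $V^B$ belongs to $B$. At that profile,
$$1+P=\sum_{i\in B}(1+\tau_i)\pi_i .$$
Conditioning each term on the other bids and applying (2) gives $\mathbb E\,P(V^B)\to|B|-1$ as $\delta\to0$. The expectation of the right side of (1) therefore tends to
$$\sum_{B\ne\emptyset}(-1)^{|B|}(|B|-1)=1 .$$
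Hence $S$ is not identically zero.

For the second claim, the auction has the same thresholds as $\mathcal M$, and IR gives $S^a\le P$. Thus $0\le S\le\rho P$. Dropping the odd sets from the left side of (1) and letting $\delta\to0$, we obtain
$$1\le\rho\sum_{k\ge2\text{ even}}\binom nk(k-1)=\rho\big((n-2)2^{n-2}+1\big).\qquad\square$$

For comparison, efficient mechanisms attain $\rho=(n-1)/(2^{n-1}-1)$ in the traditional setting [9, 14].

## 3 Exact Redistribution for Diffusion Auctions

From now on the network is a tree, which the sponsor does not know. Withholding an invitation removes the whole subtree of a child. We first study a procedure for selling the item inside one branch, and then use it to build the mechanism.

### 3.1 Resale in a Tree

The following procedure is the resale step of IDM [12], with reserve prices that may depend on the depth.

> **Resale in a Tree (RT)**
>
> **Input:** a branch with root $a$; floors $f_i\ge0$ that depend only on the depth and do not decrease with it; and a set of *active* agents, each bidding at least her floor.
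>
> 1. If nobody is active, stop. Otherwise let $h$ be the highest active bidder, breaking ties by index.
> 2. For each $i$, let $p_i$ be the maximum of $f_i$ and all active bids outside $T_i$.
> 3. Follow the path from $a$ to $h$. At an agent $i\ne h$ whose successor is $j$, stop if $i$ is active and $v_i'\ge p_j$. Otherwise give $p_j-p_i$ to $i$ and continue.
> 4. The agent $w$ at whom the walk ends wins and pays $p_w$.
>
> **Output:** the winner and the transfers.

We say that an agent *gets nothing* if she neither wins nor has a nonzero transfer.

**Lemma 1.** *If somebody is active, the revenue of RT is $f_a$. An inactive agent gets nothing if she has no active descendant. She also gets nothing if her active descendants lie in one child subtree and her children have the same floor as she has.*

*Proof.* The transfers telescope to $p_a=f_a$. In the other two statements, either the walk does not reach the agent $i$, or her successor $j$ has $p_j=p_i$. $\square$

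Call $i$ *blocked* if some proper ancestor $k$ is active and $v_k'\ge p_j$, where $j$ is the child of $k$ with $i\in T_j$. This depends only on agents outside $T_i$.

We also define a resale price $q_i$. If $i$ has no active descendant, put $q_i=p_i$. Otherwise, take the highest active bid in each child subtree that has one. Let $q_i$ be the maximum of $p_i$, the floor of $i$'s children, and the second largest of these bids, if it exists.

**Lemma 2.** *Fix the floors, and the bids and activity of all agents other than $i$. Suppose that $i$ is active when $v_i'>f_i$ and inactive when $v_i'<f_i$. If $i$ is blocked, she gets nothing. Otherwise truthful bidding is optimal and gives her*
$$\max\{v_i,q_i\}-p_i\ge0 .$$
*Withholding invitations cannot increase her utility.*

*Proof.* The walk never reaches a blocked agent. Suppose that $i$ is not blocked.

If nobody is active or $h\notin T_i$, then $q_i=p_i\ge v_i'$ and she gets nothing. If $h=i$, then $v_i'\ge q_i$ and she wins. If $h$ is a proper descendant, the price of her successor is the maximum of $q_i$ and, when she is active, her own bid. She then wins exactly when she is active and $v_i'\ge q_i$.

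So either she wins at price $p_i$ with $v_i'\ge q_i$, or she loses and receives $q_i-p_i$ with $v_i'\le q_i$. Neither price depends on her bid, which proves the formula. Removing child subtrees changes neither $p_i$ nor whether she is blocked, and it cannot raise $q_i$. $\square$

### 3.2 The Exact Redistribution Mechanism

Fix an integer $m\ge3$ and let $\lambda=m/(m-1)$. An agent is *discounted* if her depth is 1 or at least $m+2$. Her *score* is $v_i'/\lambda$ if she is discounted, and $v_i'$ otherwise. An agent is *high* if her score beats every score outside her branch, with ties broken by index. Exactly one branch contains high agents.

Consider a branch $A$, and call its root $a$ the *leader*. Let $t$ be the highest score outside $A$, or zero if there is none. Put $b=\lambda t$ and $c=b-t$, so that
$$t=(m-1)c,\qquad b=mc.\tag{3}$$
No member of $A$ can influence these numbers. The threshold for being high is $b$ for a discounted agent and $t$ for the others. Let $H$ be the set of high agents in $A\setminus\{a\}$.

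We classify $A$ by its shape. A child subtree of $a$ is *large* if it contains an agent of depth $m+2$, or $m$ agents of the same depth. Below, "first" refers to the order of indices.

- $A$ is a **star** branch if $a$ has at least $m$ children. Let $K$ consist of the first $m$ children.
- $A$ is **small** if it is not a star branch and no child subtree of $a$ is large.

In the remaining cases, let $e$ be the first child of $a$ whose subtree is large, and put $U=T_e$.

- $A$ is **deep** if $U$ has an agent of depth $m+2$. Let $y$ be the first such agent and $z$ her parent. The $m-1$ ancestors of $y$ at depths $2,\dots,m$ are the *guides*.
- $A$ is **wide** otherwise. Take the smallest depth at which $U$ has at least $m$ agents, and let $K$ consist of the first $m$ of them. Let $\hat e$ be the first child of $e$.

Finally, $H$ is *local* in each of the following cases:

- $H=\emptyset$;
- $A$ is a star or wide branch, and $H\subseteq T_j$ for some $j\in K$;
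- $A$ is deep and $H\subseteq U$.

A nonempty local set lies in one child subtree of $a$. The *standard floors* are $t$ at depths up to $m+1$, and $b$ at greater depths.

> **Exact Redistribution Mechanism (ERM)**
>
> **Input:** an integer $m\ge3$ and a report profile on a tree.
>
> 1. Let $A$ be the branch containing the high agents. All other branches get nothing.
> 2. Sell the item by the first rule that applies.
>    - **(a)** If $H$ is local and $a$ is high, then $a$ wins and pays $b$.
>    - **(b)** If $A$ is deep, $H\setminus T_y$ consists of one guide, and $H\cap T_y\ne\emptyset$, run RT with all floors equal to $b$. The active agents are the members of $H$ who bid at least $b$.
>    - **(c)** Otherwise run RT with the standard floors. The members of $H$ are active. The leader is active if and only if $H$ is not local and $v_a'\ge t$.
> 3. Pay every rebate in the table below whose condition holds.
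>
> **Output:** the winner and the net payments.

| Shape | Recipient | Amount | Condition |
|---|---|---|---|
| star or wide | each $j\in K$ | $c$ | $a$ is high and $H\subseteq T_j$ |
| star | $a$ | $t$ | $H\ne\emptyset$ |
| wide | $e$ | $c$ | $H\setminus\{e\}\ne\emptyset$ |
| wide | $\hat e$ | $c$ | $e\in H\subseteq U$ |
| wide | $a$ | $t$ minus what the previous two rows pay | $H\ne\emptyset$ |
| deep | $e$ | $c$ | $H\not\subseteq U$ |
| deep | $a$ | $t-c$ | $H\not\subseteq U$ |
| deep | each guide | $c$ | $H\subseteq U$ and another agent of $A$ is high |
| deep | $z$ | $c$ | $H\subseteq U$ and $a$ is high |
| deep | $y$ | $c$ | $a$ is not high and $H\setminus T_y$ consists of one guide |

Let $R_i$ be the total rebate of agent $i$. It is non-negative because $t\ge2c$. As in [2, 3], it does not depend on her own bid. Every condition requires a high agent in $A$ other than the recipient, so the table also gives the correct rebate of zero in a losing branch.

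The idea is easiest to see in a star branch. If only the leader is high, her payment $b$ is divided among the $m$ members of $K$. If one member now becomes high, truthfulness requires that she keep her share $b/m$, although the leader is now owed $t$. The discount is chosen so that $b-t$ pays exactly for this share. In a deep branch, a chain of guides plays the role of $K$. The remaining rebates prevent agents from gaining by changing the shape.

We first fix the invitations and compute the utilities. Write $\xi^+=\max\{\xi,0\}$.

**Lemma 3.** *Truthful bidding is optimal for the leader. Her utility is*
$$u_a=\begin{cases}(v_a-b)^++R_a&\text{if $H$ is local},\\ \max\{v_a,q_a\}-t+R_a&\text{otherwise},\end{cases}$$
*where $q_a\ge t$ is computed with the standard floors and with $H$ active.*

*Proof.* Her bid does not affect whether $H$ is local. If it is, she buys at $b$ when she is high. When she is not high, she gets nothing from the sale by Lemma 1. If $H$ is not local, rule (c) applies, and we use Lemma 2 with $p_a=t$. $\square$

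An agent $i\ne a$ is *sheltered* in either of two cases:

- $A$ is a star or wide branch, and $H\cup\{i\}\subseteq T_j$ for some $j\in K$;
- $A$ is deep and $H\cup\{i\}\subseteq U$.

Her *reference sale* is RT with the standard floors and with $H$ active. If she is sheltered, the leader is active in this sale when high. Otherwise the leader is active when $v_a'\ge t$. Being sheltered does not depend on $i$'s bid, so Lemma 2 applies to the reference sale. Let $W_i\ge0$ be her truthful utility in it.

**Lemma 4.** *Truthful bidding is optimal for every $i\ne a$, and her utility is as follows.*

1. *Suppose that $A$ is deep, $a$ is not high, $i\in T_y$, and $H\setminus T_y$ consists of one guide. Then $u_i$ is $R_i$ plus her truthful utility in the RT instance of rule (b).*
2. *Suppose that $A$ is deep, $a$ is not high, $i$ is a guide, and $\emptyset\ne H\setminus\{i\}\subseteq T_y$. Then $u_i=(v_i-b)^++c$, and $W_i\le u_i\le W_i+R_i$.*
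3. *In all other cases, $u_i=W_i+R_i$.*

*Proof.* Her bid affects neither the case nor $R_i$.

In case 1, rule (b) applies whenever $T_i$ contains a high agent. If $T_i$ contains none, she gets nothing from either the actual sale or the instance of rule (b). Her threshold for being high equals her floor $b$, so Lemma 2 applies.

In case 2, rule (b) applies when she is high, and rule (c) applies otherwise. She buys at $b$ when she is active and otherwise gets nothing from the sale. She therefore faces the posted price $b$. Here $R_i=c$ and $W_i=(v_i-t)^+$, which gives both inequalities.

In case 3, we show that the actual sale and the reference sale give her the same outcome at every bid. If $A$ has no high agent, she gets nothing from either. Otherwise there are four possibilities.

- *Rule (b) applies.* Let $k$ be the high guide. Cases 1 and 2 are excluded, so $i\notin T_y\cup\{k\}$ and $i$ is inactive. By Lemma 1 she gets nothing from either sale, except possibly when $i=z$ in the reference sale. In that sale $k$ blocks $z$.
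- *Rule (a) applies and $i$ is sheltered.* She gets nothing from the actual sale, and the leader blocks her in the reference sale.
- *Rule (c) applies, and either $i$ is sheltered or $H$ is not local.* The two sales are identical.
- *Rule (a) or (c) applies, $H$ is local, and $i$ is not sheltered.* Either $T_i$ has no high agent, or $A$ is wide and $H\subseteq T_j$ for a proper descendant $j$ of $i$. In the latter case all floors in $U$ equal $t$. By Lemma 1, she gets nothing from either sale.

Lemma 2 now completes the proof. $\square$

**Theorem 2.** *ERM is **individually rational** on all trees.*

*Proof.* For any invitations, all the utilities in Lemmas 3 and 4 are non-negative. $\square$

**Theorem 3.** *ERM is **incentive compatible** on all trees.*

*Proof.* By Lemmas 3 and 4, it suffices to consider an agent who bids truthfully and withholds some invitations. A tilde denotes a quantity after this deviation.

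**The leader.** We always have $u_a\ge(v_a-b)^+$, and this is her utility after the deviation if $\tilde H=\emptyset$. So assume $\tilde H\ne\emptyset$. Since $\tilde q_a\le q_a$, Lemma 3 gives
$$\tilde u_a\le\max\{v_a,q_a\}-t+\tilde R_a.\tag{4}$$
Her rebate is $t$ in a star branch and at most $t-c$ in every other shape. For a wide branch, this holds because at least one of the two deductions applies. Also, a deviation cannot create a star branch. We distinguish cases by the original branch.

- *Star, with $H$ not local.* Then $u_a=\max\{v_a,q_a\}$, and (4) gives $\tilde u_a\le u_a$.
- *Star, with $H\subseteq T_j$ for some $j\in K$.* Then $q_a=t$ and $u_a=\max\{v_a-c,t\}$. Since $\tilde H\ne\emptyset$, she still invites $j$. If the branch remains a star, then $j\in\tilde K$ and her utility is unchanged. Otherwise (4) gives $\tilde u_a\le\max\{v_a,t\}-c\le u_a$.
- *Wide or deep, with $H\not\subseteq U$.* Then $u_a=\max\{v_a,q_a\}-c$, and (4) gives $\tilde u_a\le u_a$.
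- *Wide or deep, with $H\subseteq U$.* She still invites $e$, so $U$ is intact and remains the first large subtree. Her utility is unchanged.
- *Small.* The branch remains small, both rebates are zero, and (4) gives $\tilde u_a\le u_a$.

**An agent of depth at least $m+2$.** Her invitations do not affect the shape, the selected agents or her rebate. Nor do they affect whether she is sheltered or which case of Lemma 4 holds. Lemma 2 shows that she cannot gain.

**An agent $i$ of depth between $2$ and $m+1$.** We use three facts.

- **(F1)** She cannot change whether $A$ is a star branch. If it is, she cannot change $K$.
- **(F2)** If $i\in\tilde U$, then $i\in U$. This holds because she cannot make her own child subtree of $a$ large, and cannot change the others. In this case the shape goes from wide to wide, from deep to deep, or from deep to wide. The set $H\setminus U$ is unchanged.
- **(F3)** If the shape goes from wide to wide and $i\in\tilde T_j$ for some $j\in\tilde K$, then $\tilde K=K$. Indeed, she cannot change any level up to the depth of $j$. The set $H\setminus T_j$ is also unchanged.

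We first show that $\tilde W_i\le W_i$. By (F1)–(F3), she cannot become sheltered. If her status is unchanged, Lemma 2 applies. Suppose that she ceases to be sheltered. If $v_a'<t$, the leader is inactive in both reference sales, and Lemma 2 applies again. If $v_a'\ge t$, the leader is active after the deviation. Since $\tilde H\cup\{i\}$ lies in one child subtree of $a$, the leader blocks $i$, and $\tilde W_i=0$.

Next we show that $\tilde R_i\le R_i$. In a star branch her rebate is unchanged. Otherwise $\tilde R_i>0$ requires $i\in\tilde U$, which leaves the three transitions of (F2).

- *Wide to wide.* By (F3), she cannot gain a rebate as a member of $K$. She cannot become $e$ or $\hat e$. If she already is one of them, withholding cannot make the corresponding condition true.
- *Deep to deep.* She can change $y$ only if she is already an ancestor of $y$. So if she is a guide or $\tilde z$ afterwards, she had the same role before. Withholding cannot make any of her conditions true.
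- *Deep to wide.* She removed $y$, so she was a guide or $z$. There are three subcases.
  - If $i=z$, her depth is at least 4, so she can only be paid as a member of $\tilde K$. This requires that $a$ be high and $H\subseteq U$, in which case $R_i=c$.
  - If $i=e$, she is paid $c$ only if $H\setminus\{e\}\ne\emptyset$, in which case $R_i=c$.
  - Any other guide can be paid as $\hat e$ or as a member of $\tilde K$. The two conditions exclude each other, because the first requires $e\in\tilde H$ and the second forbids it. Each implies that $H\subseteq U$ and that another agent of $A$ is high. Again $R_i=c$.

By Lemma 4,
$$\tilde u_i\le\tilde W_i+\tilde R_i\le W_i+R_i .$$
The right side equals $u_i$ unless case 2 of that lemma held before the deviation. Suppose it did. If $y$ still participates, case 2 still holds and her utility is unchanged. If she removed $y$, no other agent of $A$ is high. Then $\tilde R_i=0$ and $\tilde u_i\le\tilde W_i\le W_i\le u_i$. $\square$

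**Theorem 4.** *ERM is **non-deficit** on all trees, and $S=0$ whenever the winning branch is not small. In particular, it is **budget-balanced** on every tree whose branches each have at least $m^3$ agents.*

*Proof.* By Lemma 1, the sale raises $b$ under rules (a) and (b), and $t$ under rule (c). A small branch receives no rebates, so $S\ge0$ there. For the other shapes we use (3).

Suppose that $A$ is a star or wide branch. The subtrees $T_j$, $j\in K$, are disjoint.

- If $H=\emptyset$, rule (a) applies, and the members of $K$ receive $mc=b$.
- If $H\ne\emptyset$ and rule (a) applies, the first row pays $c$ to exactly one member of $K$. The other rows pay $t$ in total.
- If rule (c) applies, the first row pays nothing and the other rows pay $t$.

Suppose that $A$ is deep. If $H\not\subseteq U$, the sale raises $t$, and $a$ and $e$ share it. If $H\subseteq U$, there are four cases.

- The leader is high. The sale raises $b$, and the guides and $z$ receive $mc$.
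- Rule (b) applies. The sale raises $b$, and the guides and $y$ receive $mc$.
- Rule (c) applies and $H$ consists of one guide. The sale raises $t$, and the other $m-2$ guides and $y$ receive $(m-1)c$.
- Rule (c) applies and $H$ does not consist of one guide. The sale raises $t$. Every guide receives $c$, while $y$ and $z$ receive no rebate.

In every case $S=0$.

Finally, the leader of a small branch has at most $m-1$ child subtrees. Each has at most $m$ levels of at most $m-1$ agents. So a small branch has at most $1+m(m-1)^2<m^3$ agents. $\square$

**Theorem 5.** *ERM is **$\lambda$-externally efficient** on all trees, where $\lambda=m/(m-1)$. If the numbers $v_i'$ and $v_i'/\lambda$, over all participants, are distinct, then its winner is the winner of IDM after some bids are divided by $\lambda$.*

*Proof.* The item is always allocated, and all bids outside $A$ are at most $b$. Under rule (a), the winner is $a$ and she bids at least $b$. Under rules (b) and (c), the winner $w$ bids at least $p_w\ge t$. Active agents outside $T_w$ bid at most $p_w$, and inactive agents bid at most $b=\lambda t$. This proves the first claim.

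IDM is RT in the branch of the highest bidder. Its floors all equal the highest bid outside that branch, and everyone who bids at least this floor is active. Under rule (a), regard $H\cup\{a\}$ as the active set. Now divide by $\lambda$ the bids of the following agents:

- discounted agents who are inactive or outside $A$;
- the high guide in rule (b), if she is inactive;
- under rule (c), the proper ancestor of $h$ at depth $m+1$, if she exists and bids less than $b$.

IDM then runs in $A$ with floor $t$. Its active agents are those of ERM, except possibly for the last agent listed. Under rule (a), it stops at the leader, because $H$ lies in at most one child subtree.

Under the other rules, the last agent listed would not have won in ERM. Her bid does not enter her ancestors' comparisons, and it is below every active bid of her descendants. Every remaining active agent on the path whose successor has floor $b$ bids at least $b$. Lowering the floors to $t$ therefore changes no stopping decision. $\square$

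For $0<\varepsilon<1$, taking $m=\lceil1/\varepsilon\rceil+1$ gives the result stated in the abstract.

## 4 Instances of the Mechanism

Let $m=3$, and let the highest score outside the branch be $t=6$. Then $b=9$ and $c=3$. First consider a leader with three children $j_1,j_2,j_3$, all of whom are leaves.

| Bids of $a,j_1,j_2,j_3$ | Sale | Rebates |
|---|---|---|
| $10,1,1,1$ | $a$ buys at 9 | 3 to each child |
| $10,7,1,1$ | $a$ buys at 9 | 6 to $a$ and 3 to $j_1$ |
| $8,7,1,1$ | $j_1$ buys at 6 | 6 to $a$ |

The last row shows the loss of efficiency: the winner values the item at 7, while the leader values it at 8.

Next consider a path $a,e,k,z,y$. This is a deep branch with guides $e$ and $k$.

| Bids of $a,e,k,z,y$ | Sale | Rebates |
|---|---|---|
| $10,0,0,0,0$ | $a$ buys at 9 | 3 each to $e,k,z$ |
| $0,0,7,0,0$ | $k$ buys at 6 | 3 each to $e,y$ |
| $0,0,0,0,20$ | $y$ buys at 9, and $z$ receives 3 | 3 each to $e,k$ |
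| $0,0,7,0,20$ | $y$ buys at 9 | 3 each to $e,k,y$ |

In the branch-independent growth model of [8], the number of branches is fixed, and each holds an asymptotically equal share of the agents. Every branch eventually exceeds $m^3$ agents, so Theorem 4 gives the following.

**Corollary 1.** *Fix $m\ge3$. Along any branch-independent growing sequence of tree networks, ERM is exactly budget-balanced from some point on.*

ERM chooses the winning branch by a second-price auction on scores. This auction can be replaced by any deterministic truthful single-item auction whose bidders are the branches, each bidding its highest score. Let $t$ be a branch's threshold in that auction, and call an agent high if her branch would win with her score. If no branch wins, there is no sale and no transfer.

**Corollary 2.** *For every such auction, the resulting mechanism is IC, IR and ND on all trees. It is BB whenever each branch has at least $m^3$ agents.*

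*Proof.* A branch with an infinite threshold always gets nothing. For any other branch, the proofs of Theorems 2–4 use only two facts about the auction. The members of the branch cannot affect $t$. Given the other branches, whether a member is high depends only on her own score, with threshold $t$. Both facts still hold. $\square$

This corollary needs neither the revenue monotonicity nor the revenue invariance assumed in [8], because each branch balances its own budget. Its input is an auction among branches, however, rather than an arbitrary diffusion auction.

## 5 Discussion and Conclusion

For deterministic mechanisms with unbounded valuations, the relationship between efficiency and the residual budget depends on the network. Without cut-points, no finite loss of efficiency removes the residual. In particular, no deterministic framework can balance every truthful diffusion auction on every network while keeping a positive fraction of its welfare. On trees whose branches are all large, an arbitrarily small loss of external efficiency removes the residual entirely.

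The results have limits. Theorem 5 compares the winner with agents outside her subtree, and with IDM at nearby bids. It does not give a pointwise ratio to the welfare of IDM, which is discontinuous in the bids. Also, the invitation incentives are proved only for trees. On a general graph, ERM can be run on the critical tree, where truthful bidding and Theorems 2, 4 and 5 still hold. A withheld edge can then change other agents' depths, so the proof of Theorem 3 does not carry over.

It remains open whether the invitation incentives can be obtained on general graphs. We also do not know whether exact balance is compatible with a finite $\lambda$ when some branches are small and others are large, or with $\lambda=1$ when all are large.
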